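\documentclass[aps,prb,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\avg}[1]{\left\langle #1 \right\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Dynamics of a sum of free random matrices from one Ward identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bellitti, Morampudi and Laumann found the exact frequency space
autocorrelator of $A$ under a Hamiltonian $H=A+B$ with freely independent
terms. Their derivation resums several families of planar diagrams.
We prove the same formula by applying the product rule for Voiculescu's
liberation derivation to $(z-H)^{-1}A(w-H)^{-1}$. This gives one scalar
linear equation, whose solution is the formula. The Ward identity behind it
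follows in a few lines from the definition of freeness.
When $H$ has a density of states, we recover their late-time constant as a
time average. For analytic densities with square-root edges, and under an
analyticity condition on the $R$-transform of $A$, we also obtain the
relaxation at order $t^{-3}$. An example shows that this term need not be a
multiple of $|\langle e^{iHt}\rangle|^2$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let two large Hermitian matrices with eigenvectors in generic relative
position make up a Hamiltonian,
\begin{equation}
  H=A+B .
\end{equation}
How much does $A(t)=e^{iHt}Ae^{-iHt}$ remember of $A$? Bellitti, Morampudi
and Laumann~\cite{BML} answered this at infinite matrix size. Their main
result is a closed formula, Eq.~\eqref{eq:main} below, for
\begin{equation}
  \label{eq:Gdef}
  G(z,w)=\avg{\frac{1}{z-H}\,A\,\frac{1}{w-H}\,A}.
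\end{equation}
To obtain it they expand in free cumulants, resum four classes of planar
diagrams (one-particle irreducible, two-particle irreducible, box and
triangle), and then sort the diagrams of $G$ according to how the two
marked insertions of $A$ attach to these pieces.

We show that none of these intermediate objects is needed. The function $G$
obeys the linear equation
\begin{equation}
  \label{eq:linear}
  (f_z-f_w)\,G(z,w)=g_zf_w-f_zg_w-\frac{(g_z-g_w)^2}{z-w},
  \qquad
  f_z=\avg{\frac1{z-H}},\quad g_z=\avg{A\,\frac1{z-H}},
\end{equation}
and this equation is a single instance of a Ward identity. A second
instance shows that $g/f$ is the self-energy of Ref.~\onlinecite{BML}, which
turns Eq.~\eqref{eq:linear} into their formula. We prove the Ward identity
from the definition of freeness, and we assume neither subordination nor
additivity of the $R$-transform.

The tools have a long history. The derivation that we use, and the Ward
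identity itself (the vanishing of the liberation gradient of a free pair),
are due to Voiculescu~\cite{V99}. Curran~\cite{Curran} applied this
derivation to a resolvent to prove subordination theorems, and Lehner and
Szpojankowski~\cite{LS} compute conditional expectations of resolvents with
related derivations. For matrices, Pastur and Vasilchuk~\cite{PV} obtained
the spectrum of $A+B$ from the invariance of Haar measure; our treatment of
the self-energy is a free version of their argument. Bao, Schnelli and
Xu~\cite{BSX} use such Ward identities, together with subordination, local
laws and a decomposition of Haar measure, and evaluate products of two
resolvents down to mesoscopic scales, which is a harder problem than ours.
Another way to handle an inserted operator is to place it in the corner of
a triangular $2\times2$ matrix, as Belinschi and Bercovici do~\cite{BB};
that route rests on operator-valued subordination. Pollock
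\emph{et al.}~\cite{Pollock} computed the correlator for two terms with
eigenvalues $\pm1$ through a single-particle hopping problem. Our
contribution is the observation that, for arbitrary spectra, the Ward
identity for $(z-H)^{-1}A(w-H)^{-1}$ closes on $G$ by itself.

Reference~\onlinecite{BML} also draws conclusions about late times from a
formal expansion of the exact formula. We prove that its late-time constant
$A_\infty^2$ is the time average of the correlator whenever $H$ has a
density of states. The proposed asymptotic form
$A_\infty^2+C_{A,H}|\langle e^{iHt}\rangle|^2$ needs a correction: in
general each pair of spectral edges carries its own coefficient. We prove
the corrected form for analytic densities with square-root edges, assuming
that the $R$-transform of $A$ is analytic near the closed range of $f$, and
we give an example in which no single coefficient works.

Section~\ref{sec:exact} contains the complete proof of the exact formula.
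Section~\ref{sec:late} treats late times and Sec.~\ref{sec:beta} finite
temperature. The main text deals with bounded limiting spectra, and
Appendix~\ref{app:unbounded} extends the exact formula to unbounded ones.

\section{Exact Analysis}
\label{sec:exact}

\subsection{Correlators in frequency space}

Let $A$ and $B$ be bounded self-adjoint elements of a von Neumann algebra
with a faithful normal tracial state $\avg{\,\cdot\,}$. Call
$X_1\cdots X_n$, with $n\ge1$, an \emph{alternating centered product} if the
$X_j$ are alternately polynomials in $A$ and polynomials in $B$, and every
$\avg{X_j}=0$. We assume that $A$ and $B$ are \emph{free}: every such
product has expectation zero. This is the usual definition, equivalent to
the vanishing of mixed free cumulants~\cite{NS}. We do not require
$\avg A=\avg B=0$.

Write $S$ for the spectrum of $H$ and $r_z=(z-H)^{-1}$, so that
$f_z=f(z)=\avg{r_z}$ and $g_z=g(z)=\avg{Ar_z}$. Left and right
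multiplication by $H$ are commuting self-adjoint operators for the inner
product $\avg{X^*Y}$. Their joint spectral measure in the vector $A$ is a
finite positive measure $\mu$ on $S\times S$, and
\begin{equation}
  \label{eq:mu}
  G(z,w)=\int\frac{d\mu(x,y)}{(z-x)(w-y)},\qquad
  C(t):=\avg{A(t)A}=\int e^{i(x-y)t}\,d\mu(x,y).
\end{equation}
By Cauchy's formula, with contours surrounding $S$,
\begin{equation}
  \label{eq:contour}
  C(t)=\oint\frac{dz}{2\pi i}\oint\frac{dw}{2\pi i}\,e^{i(z-w)t}\,G(z,w).
\end{equation}

As in Ref.~\onlinecite{BML}, random matrices enter only through asymptotic
freeness~\cite{V91,NS}. Let $A_N,B_N$ be independent $N\times N$ Hermitian
matrices, one of them unitarily invariant in law. Suppose that the
normalized traces of their powers converge, in every $L^p$ with $p<\infty$,
to the moments of $A$ and $B$. Then
$N^{-1}\mathbb E\operatorname{Tr}P(A_N,B_N)\to\avg{P(A,B)}$ for every
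polynomial $P$. The averaged matrix versions of $\mu$ therefore converge to
$\mu$ in moments, and hence weakly, since $\mu$ has compact support. Thus
$C(t)$, and $G(z,w)$ for nonreal $z,w$, are the large $N$ limits of the
matrix correlators.

The answer involves the $R$-transform of $A$. It is the analytic function
near $0$ defined by
\begin{equation}
  \label{eq:Rdef}
  R_A\big(m_A(\omega)\big)=\omega-\frac{1}{m_A(\omega)},\qquad
  m_A(\omega)=\avg{(\omega-A)^{-1}},\qquad |\omega|\text{ large}.
\end{equation}
This is the series $\sum_{k\ge1}\kappa_ku^{k-1}$ of free cumulants used in
Ref.~\onlinecite{BML}. Indeed, sorting the noncrossing partitions in
$\avg{A^n}$ by the size $k$ of the block containing the first point gives
$\omega m_A=1+\sum_k\kappa_km_A^k$, which is Eq.~\eqref{eq:Rdef}. The
\emph{self-energy} is $\Sigma_A(z)=R_A(f(z))$, defined at first for large
$|z|$.

\subsection{The Ward identity}

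On polynomials in two noncommuting symbols $A$ and $B$, define a linear map
$\delta$ by
\begin{equation}
  \delta A=A\otimes1-1\otimes A,\qquad \delta B=\delta 1=0,\qquad
  \delta(PQ)=(\delta P)\,Q+P\,(\delta Q),
\end{equation}
where $P(X\otimes Y)Q=PX\otimes YQ$. For a polynomial $q$ in $A$ alone, the
product rule telescopes:
\begin{equation}
  \label{eq:dq}
  \delta q=q\otimes1-1\otimes q .
\end{equation}
Put $\avg{X\otimes Y}=\avg X\avg Y$.

\begin{lemma}[Voiculescu]
For every polynomial $P$ we have $\avg{\delta P}=0$.
\end{lemma}

\begin{proof}
Subtract the mean from each run of $A$'s or $B$'s in a word. By induction
on the number of runs, every polynomial is a linear combination of $1$ and
alternating centered products. For such a product, Eq.~\eqref{eq:dq} makes
$\delta(X_1\cdots X_n)$ a signed sum of terms
$X_1\cdots X_j\otimes X_{j+1}\cdots X_n$ with $0\le j\le n$. At least one
side of each term is a nonempty alternating centered product, and so has
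expectation zero.
\end{proof}

The same rules hold for resolvents. Let $K=\max(\|A\|,\|B\|)$. For a word
$W$ of length $n$, $\delta W$ has at most $2n$ terms, each of norm at most
$K^n$. Hence for $|z|,|w|,|\omega|>2K$ we may apply $\delta$ term by term to
the geometric series for $r_z$, $r_w$ and $(\omega-A)^{-1}$, and to their
products. All sums converge absolutely, so the product rule,
Eq.~\eqref{eq:dq} and the Lemma remain valid. Applying $\delta$ to
$(z-H)r_z=1$ gives
\begin{equation}
  \label{eq:dr}
  \delta r_z=r_z(\delta A)r_z=r_zA\otimes r_z-r_z\otimes Ar_z .
\end{equation}

\subsection{The two-point function}

\begin{theorem}[Bellitti, Morampudi and Laumann]
Let $A$ and $B$ be free, bounded and self-adjoint. Then $\Sigma_A=g/f$,
which continues $\Sigma_A$ meromorphically to $\mathbb C\setminus S$, and
for $z,w\notin S$
\begin{equation}
  \label{eq:main}
  \boxed{\;
  G(z,w)=f(z)f(w)\,\frac{\Sigma_A(z)-\Sigma_A(w)}{f(z)-f(w)}
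  -\frac{f(z)-f(w)}{z-w}
  \left(\frac{f(z)\Sigma_A(z)-f(w)\Sigma_A(w)}{f(z)-f(w)}\right)^{2}\;}
\end{equation}
All singularities of the right side in this domain are removable.
\end{theorem}

\begin{proof}
Take $|z|$ and $|w|$ large. By the product rule and Eq.~\eqref{eq:dr},
\begin{align*}
  \delta(r_zAr_w)={}&r_zA\otimes r_zAr_w-r_z\otimes Ar_zAr_w\\
  &+r_zA\otimes r_w-r_z\otimes Ar_w\\
  &+r_zAr_wA\otimes r_w-r_zAr_w\otimes Ar_w .
\end{align*}
The Lemma and cyclicity of the trace give
\[
  0=(g_z-g_w)\avg{r_zAr_w}+g_zf_w-f_zg_w-(f_z-f_w)\,G(z,w).
\]
By the resolvent identity,
$\avg{r_zAr_w}=\avg{Ar_wr_z}=-(g_z-g_w)/(z-w)$. This proves
Eq.~\eqref{eq:linear}.

To identify $g$, put $\omega=(1+g_z)/f_z=z+O(1)$ and $q=(\omega-A)^{-1}$.
Then
\[
  \delta(r_zq)=r_zA\otimes r_zq-r_z\otimes Ar_zq+r_zq\otimes1-r_z\otimes q,
\]
and the Lemma gives
\[
  f_z\,m_A(\omega)=(1+g_z)\avg{r_zq}-f_z\avg{r_zqA}
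  =f_z\avg{r_zq\,(\omega-A)}=f_z^2 .
\]
So $m_A(\omega)=f_z$, and Eq.~\eqref{eq:Rdef} reads
$\Sigma_A(z)=\omega-1/f_z=g_z/f_z$.

Substituting $g=f\Sigma_A$ in Eq.~\eqref{eq:linear} and dividing by
$f_z-f_w$ gives Eq.~\eqref{eq:main}. The identity extends to all
$z,w\notin S$, because $f$, $g$ and $G$ are analytic there and
$\mathbb C\setminus S$ is connected.
\end{proof}

This completes the proof of the main result. The following sections work
out its consequences.

\subsection{Example: two Gaussian terms}
\label{sec:gauss}

Two remarks shorten explicit calculations. First, the trace of
$(z-A-B)r_z=1$, together with the Theorem for $A$ and for $B$, gives
\begin{equation}
  \label{eq:dyson}
  z=1/f+\Sigma_A+\Sigma_B .
\end{equation}
Second, by Eq.~\eqref{eq:contour}, $C'(t)$ depends only on $(z-w)G$, and
terms of $(z-w)G$ that depend on just one variable integrate to zero. We
write $\simeq$ for equality up to such terms.

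Let $R_A(u)=\lambda u$ and $R_B(u)=(1-\lambda)u$. Then $g=\lambda f^2$ and
$z=f+1/f$, so $(z-w)f_zf_w\simeq(f_z-f_w)f_zf_w$. Equation~\eqref{eq:linear}
becomes
\[
  (z-w)G=\lambda(z-w)f_zf_w-\lambda^2(f_z-f_w)(f_z+f_w)^2
  \simeq\lambda(1-\lambda)(z-w)f_zf_w .
\]
Since $C(0)=\lambda$ and $H$ is a standard semicircular element, we recover
the result of Ref.~\onlinecite{BML}:
\begin{equation}
  C(t)=\lambda^2+\lambda(1-\lambda)\,|\langle e^{iHt}\rangle|^2
  =\lambda^2+\lambda(1-\lambda)\left(\frac{J_1(2t)}{t}\right)^2 .
\end{equation}

\section{Late Time Behavior}
\label{sec:late}

\subsection{The non-relaxing part}

By Eq.~\eqref{eq:mu}, the time average of $C$ is the mass of $\mu$ on the
diagonal $x=y$. Suppose that $H$ has a density of states $\rho$. Since
$|\avg{A\varphi(H)}|\le\|A\|\int|\varphi|\rho$, there is a real function $a$
with $|a|\le\|A\|$ and $\avg{A\varphi(H)}=\int\varphi\,a\,\rho$. It is the
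microcanonical average of $A$. Stieltjes inversion of $g=f\Sigma_A$ gives,
for almost every $x$ with $\rho(x)>0$,
\begin{equation}
  \label{eq:a}
  a(x)=\frac{\im g}{\im f}
  =\re\Sigma_A+\re f\,\frac{\im\Sigma_A}{\pi\rho(x)},
\end{equation}
where $f$, $g$ and $\Sigma_A$ are evaluated at $x-i0$.

\begin{proposition}
\label{prop:diag}
If $H$ has a density $\rho$, then the restriction of $\mu$ to the diagonal
is $a(x)^2\rho(x)\,dx$. Consequently
\begin{equation}
  \lim_{T\to\infty}\frac1T\int_0^TC(t)\,dt
  =A_\infty^2:=\int a(x)^2\rho(x)\,dx .
\end{equation}
\end{proposition}

With Eq.~\eqref{eq:a}, this is the constant found in Ref.~\onlinecite{BML}.

\begin{proof}
For $z=\xi-i\eta$ with $\eta>0$, put $\rho_\eta(\xi)=\im f_z/\pi$ and
$a_\eta(\xi)=\im g_z/\im f_z$. At $w=\bar z$, Eq.~\eqref{eq:linear} reads
\begin{equation}
  \label{eq:conj}
  \frac\eta\pi\,G(z,\bar z)
  =a_\eta^2\,\rho_\eta+\frac\eta\pi\,(a_\eta\re f_z-\re g_z).
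\end{equation}
Here $\rho_\eta$ and $a_\eta\rho_\eta$ are the Poisson integrals of $\rho$
and $a\rho$, so $|a_\eta|\le\|A\|$. As $\eta\to0$, we have
$\rho_\eta\to\rho$ in $L^1$, and $a_\eta\to a$ almost everywhere on
$\{\rho>0\}$. The first term on the right therefore tends to $a^2\rho$ in
$L^1$. The second is uniformly bounded and tends to zero almost everywhere.

Integrate Eq.~\eqref{eq:conj} against a continuous, compactly supported
$\varphi(\xi)$. The right side tends to $\int\varphi a^2\rho$. The left side
is the $\mu$-integral of
\[
  \frac\eta\pi\int\frac{\varphi(\xi)\,d\xi}{(\xi-i\eta-x)(\xi+i\eta-y)} .
\]
By Cauchy--Schwarz this kernel is bounded by $\sup|\varphi|$. It tends to
$\varphi(x)$ if $x=y$, and it is $O(\eta\log(1/\eta))$ for fixed $x\ne y$.
Dominated convergence finishes the proof.
\end{proof}

\subsection{The relaxing part}

The expansion in Ref.~\onlinecite{BML} takes $\rho$ to vanish as a positive
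power at its singularities, and evaluates $R_A$ at the boundary values of
$f$. We make these assumptions precise as follows.
\begin{itemize}
\item[(R1)] $f$ extends continuously to the real axis from above and from
below. Its boundary values are written $f_\pm(x)=\phi(x)\mp i\pi\rho(x)$.
This holds whenever $\rho$ is H\"older continuous on $\mathbb R$.
\item[(R2)] $R_A$ extends analytically to an open set $U$ containing the
closure of $f(\mathbb C\setminus S)$. This is automatic for Gaussian $A$.
\end{itemize}
Under (R2), Eq.~\eqref{eq:main} becomes
\begin{equation}
  \label{eq:PiQ}
  (z-w)G=(z-w)\,\Pi(f_z,f_w)-Q(f_z,f_w),
\end{equation}
where
\[
  \Pi(u,v)=uv\,\frac{R_A(u)-R_A(v)}{u-v},\qquad
  Q(u,v)=\frac{\big(uR_A(u)-vR_A(v)\big)^2}{u-v}
\]
are analytic on $U\times U$. For any $\Phi$ analytic on $U\times U$, the
double divided difference
\[
  \frac{\Phi(u,v)-\Phi(u',v)-\Phi(u,v')+\Phi(u',v')}{(u-u')(v-v')}
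\]
is analytic on $U^4$. Let $\widetilde\Phi(x,y)$ be its value at
$(u,u',v,v')=(f_+(x),f_-(x),f_+(y),f_-(y))$, and set
\begin{equation}
  M(x,y)=\widetilde\Pi(x,y)-\frac{\widetilde Q(x,y)}{x-y}.
\end{equation}

\begin{proposition}
\label{prop:offdiag}
Under (R1) and (R2), the measure $\mu$ has density $M(x,y)\rho(x)\rho(y)$
off the diagonal. Hence
\begin{equation}
  \label{eq:Cexact}
  C(t)=A_\infty^2+\iint e^{i(x-y)t}M(x,y)\,\rho(x)\rho(y)\,dx\,dy,
\end{equation}
and $C(t)\to A_\infty^2$ as $t\to\infty$.
\end{proposition}

\begin{proof}
Multiply Eq.~\eqref{eq:PiQ} by a polynomial $p(z,w)$, integrate both
variables around $S$, and collapse the contours on the right side onto the
real axis. Since $f_--f_+=2\pi i\rho$, the result is
\[
  \int p(x,y)\,(x-y)\,d\mu
  =\iint p(x,y)\,\big[(x-y)\widetilde\Pi-\widetilde Q\,\big]
  \rho(x)\rho(y)\,dx\,dy .
\]
Polynomials determine compactly supported measures, so this identifies the
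density. It is integrable because $\mu$ is finite. Now use
Proposition~\ref{prop:diag} and the Riemann--Lebesgue lemma.
\end{proof}

\subsection{Square-root edges}

Suppose that $S$ is a finite union of disjoint closed intervals, and that on
each interval $[E,E']$
\begin{equation}
  \label{eq:sqrt}
  \rho(x)=h(x)\sqrt{(x-E)(E'-x)},\qquad
  h\text{ real analytic near }[E,E'].
\end{equation}
This implies (R1). List all endpoints as $E_j$, and let $c_j$ be the limit
of $\rho(x)/|x-E_j|^{1/2}$ as $x\to E_j$ within $S$. For smooth $\psi$, the
standard endpoint expansion of a Fourier integral~\cite{Erdelyi} is
\begin{equation}
  \label{eq:endpoint}
  \int e^{ixt}\psi(x)\rho(x)\,dx=\sum_j\psi(E_j)\chi_j(t)+O(t^{-5/2}),
  \qquad
  \chi_j(t)=\frac{\sqrt\pi}{2}\,c_j\,e^{\pm3\pi i/4}\,
  \frac{e^{iE_jt}}{t^{3/2}} .
\end{equation}
The upper sign belongs to left endpoints, and the error is controlled by the
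sup norms of $\psi$ and finitely many of its derivatives. In particular,
$\langle e^{iHt}\rangle=\sum_j\chi_j(t)+O(t^{-5/2})$.

\begin{proposition}
\label{prop:edges}
Under (R2) and Eq.~\eqref{eq:sqrt}, $M$ is real analytic on $S\times S$,
and as $t\to\infty$
\begin{equation}
  \label{eq:edges}
  C(t)=A_\infty^2+\sum_{j,k}M(E_j,E_k)\,\chi_j(t)\overline{\chi_k(t)}
  +O(t^{-4}).
\end{equation}
\end{proposition}

\begin{proof}
Near $[E,E']$, consider $f(z)+\pi h(z)\sqrt{(z-E)(z-E')}$, with the root
asymptotic to $z$. Both of its boundary values on the interval equal $\phi$,
so it is analytic by Morera's theorem. Thus $\phi$ and $\rho^2$ are real
analytic on $S$, endpoints included.

A divided difference is symmetric in its two nodes. Hence $\widetilde\Pi$
and $\widetilde Q$ are analytic functions of
$\phi(x),\rho(x),\phi(y),\rho(y)$ that are even in $\rho(x)$ and in
$\rho(y)$. They are therefore real analytic in $(x,y)$. Since $Q$ is
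antisymmetric, $\widetilde Q$ vanishes at $x=y$, and $M$ is real analytic
too. Apply Eq.~\eqref{eq:endpoint} to each variable of
Eq.~\eqref{eq:Cexact}. Every term containing a remainder is
$O(t^{-5/2}\,t^{-3/2})$.
\end{proof}

The power $t^{-3}$ and the frequencies $E_j-E_k$ in Eq.~\eqref{eq:edges}
come from $H$ alone, as Ref.~\onlinecite{BML} predicted. If $M$ takes the
same value $C_{A,H}$ at every pair of edges, we obtain the form proposed
there,
\begin{equation}
  \label{eq:single}
  C(t)=A_\infty^2+C_{A,H}\,|\langle e^{iHt}\rangle|^2+o(t^{-3}).
\end{equation}
This happens in Sec.~\ref{sec:gauss}. It fails in the next example, which is
one of those studied numerically in Ref.~\onlinecite{BML}.

\subsection{Example: two Marchenko--Pastur terms}

Let $R_A(u)=R_B(u)=u/(1-u)$ and write $s=\Sigma_A$. Then $f=s/(1+s)$ and
$g=s-f$, and Eq.~\eqref{eq:dyson} gives $z=1+2s+1/s$. So $s$ is the Cauchy
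transform of the semicircle law with mean $1$ and variance $2$, and
$|s|\le1/\sqrt2$. It follows that $f$ stays away from the pole of $R_A$, and
that
\[
  \rho(x)=\frac{\sqrt{8-(x-1)^2}}{2\pi(x+2)},\qquad |x-1|\le2\sqrt2 .
\]
The hypotheses of Proposition~\ref{prop:edges} are therefore satisfied.

Using $f_z-f_w=(s_z-s_w)/[(1+s_z)(1+s_w)]$ and
$(z-w)s_zs_w=(s_z-s_w)(2s_zs_w-1)$ in Eq.~\eqref{eq:linear}, we find
\[
  (z-w)G\simeq(z-w)s_zs_w-(s_z-s_w)s_zs_w\simeq\tfrac12(z-w)s_zs_w .
\]
Since $C(0)=1$,
\begin{equation}
  C(t)=\frac12+\frac{J_1(2\sqrt2\,t)^2}{4t^2}.
\end{equation}
The two edges of $\rho$ have unequal amplitudes $c_j$, so
$t^3|\langle e^{iHt}\rangle|^2$ stays bounded away from zero at late times.
On the other hand, $C(t)-\frac12$ has arbitrarily large zeros, so
Eq.~\eqref{eq:single} would force $C_{A,H}=0$. That is impossible, because
$t^3\big(C(t)-\frac12\big)$ does not tend to zero.

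\section{Finite Temperature}
\label{sec:beta}

The measure $\mu$ also gives the thermal correlator. With
$Z=\langle e^{-\beta H}\rangle$,
\begin{equation}
  C_\beta(t)=\frac1Z\langle e^{-\beta H}A(t)A\rangle
  =\frac1Z\int e^{-\beta x}e^{i(x-y)t}\,d\mu(x,y)
  =\frac1Z\oint\frac{dz}{2\pi i}\oint\frac{dw}{2\pi i}\,
  e^{-\beta z}e^{i(z-w)t}G(z,w).
\end{equation}
For fixed $\beta$, the conclusions of
Propositions~\ref{prop:diag}--\ref{prop:edges} about $C$ thus hold for
$C_\beta$ under the same hypotheses, with $a(x)^2$ and $M(x,y)$ each
multiplied by $e^{-\beta x}/Z$.

Under the hypotheses of Proposition~\ref{prop:edges} we can also let
$\beta\to\infty$ at fixed $t$. The function $M$ is continuous, and so is
$a$, which is the divided difference of $uR_A(u)$ at $f_\pm(x)$. The weight
$e^{-\beta x}\rho(x)/Z$ concentrates at $E_0=\min S$, so
\begin{equation}
  \lim_{\beta\to\infty}C_\beta(t)
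  =a(E_0)^2+\int e^{i(E_0-y)t}M(E_0,y)\rho(y)\,dy .
\end{equation}
By Eq.~\eqref{eq:endpoint} the last term is $O(t^{-3/2})$, in agreement with
the halving of the exponent noted in Ref.~\onlinecite{BML}.

\section{Discussion}

The Ward identity closes because $\delta$ cuts a resolvent into two
resolvents at the same frequency. In $\delta(r_zAr_w)$, every trace that
still contains two resolvents has either two insertions of $A$, and equals
$G$, or one insertion, and reduces to $g$ by the resolvent identity. The
factor $1/(f_z-f_w)$, which the diagrammatic approach builds from geometric
sums over vertex legs, appears here when one divides by the coefficient of
the unknown.

The exact formula needs no regularity of the spectra. Our decay rates do:
for edges not of the form \eqref{eq:sqrt}, we prove
Eq.~\eqref{eq:Cexact} and convergence under (R1) and (R2), but we claim no
rate. Throughout, $N\to\infty$ is taken before $t\to\infty$.

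\appendix

\section{Unbounded spectra}
\label{app:unbounded}

If $A$ and $B$ are free and have moments of all orders, the proof of the
Theorem gives Eq.~\eqref{eq:linear} and $g=fR_A(f)$ as identities of formal
power series in $1/z$ and $1/w$, with no question of convergence. This is
the setting of a diagrammatic expansion.

The analytic identity also extends to free self-adjoint operators affiliated
with the algebra, assuming only $\avg{A^2}<\infty$. Put
$A_n=A\,1_{|A|\le n}$ and $B_n=B\,1_{|B|\le n}$. The support projection of
$H-A_n-B_n$ has trace tending to zero. Hence, at nonreal points, the
resolvents of $A_n+B_n$ converge boundedly and strongly to those of $H$.
Also $A_n\to A$ in $L^2$. Every term of Eq.~\eqref{eq:linear} therefore
converges, and the equation holds for $A$ and $B$.

To identify the self-energy, let $f^{(n)}$, $g^{(n)}$ and
$\omega^{(n)}=(1+g^{(n)})/f^{(n)}$ refer to the truncated pair. Let
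$z\to\infty$ in the cone $|\re z|<\im z$. The laws of $A_n+B_n$ are tight,
so $zf^{(n)}(z)\to1$ uniformly in $n$. Moreover
$|g^{(n)}(z)|\le\avg{A^2}^{1/2}/\im z$. Thus $\im\omega^{(n)}\ge\frac12\im z$
on a truncated cone independent of $n$. The identity
$m_{A_n}(\omega^{(n)})=f^{(n)}$ holds there by analytic continuation, and
passes to the limit. For unbounded $A$, the $R$-transform is defined by
Eq.~\eqref{eq:Rdef} on such cones~\cite{BV}, so again $\Sigma_A=g/f$. The
lower half-plane follows by complex conjugation. Equation~\eqref{eq:main}
then holds for all nonreal $z$ and $w$.

\begin{thebibliography}{99}

\bibitem{BML}
M. Bellitti, S. Morampudi, and C. R. Laumann,
\emph{Hamiltonian dynamics of a sum of interacting random matrices},
arXiv:1908.02263 (2019).

\bibitem{V99}
D. Voiculescu,
\emph{The analogues of entropy and of Fisher's information measure in free
probability theory VI: Liberation and mutual free information},
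Adv. Math. \textbf{146}, 101 (1999).

\bibitem{Curran}
S. Curran,
\emph{Analytic subordination results in free probability from
non-coassociative derivation-comultiplications},
arXiv:0810.4733 (2008).

\bibitem{LS}
F. Lehner and K. Szpojankowski,
\emph{Free integral calculus I},
arXiv:2311.04039 (2023).

\bibitem{PV}
L. Pastur and V. Vasilchuk,
\emph{On the law of addition of random matrices},
Commun. Math. Phys. \textbf{214}, 249 (2000).

\bibitem{BSX}
Z. Bao, K. Schnelli, and Y. Xu,
\emph{Central limit theorem for mesoscopic eigenvalue statistics of the free
sum of matrices},
arXiv:2001.07661 (2020).

\bibitem{BB}
S. T. Belinschi and H. Bercovici,
\emph{Upgrading subordination properties in free probability},
arXiv:2209.12710 (2022).

\bibitem{Pollock}
K. Pollock, J. D. Kroth, N. Pagliaroli, T. Iadecola, and J. Riddell,
\emph{Energy dynamics in a class of local random matrix Hamiltonians},
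arXiv:2502.05045 (2025).

\bibitem{NS}
A. Nica and R. Speicher,
\emph{Lectures on the Combinatorics of Free Probability}
(Cambridge University Press, 2006), Lectures 11 and 23.

\bibitem{V91}
D. Voiculescu,
\emph{Limit laws for random matrices and free products},
Invent. Math. \textbf{104}, 201 (1991).

\bibitem{Erdelyi}
A. Erd\'elyi,
\emph{Asymptotic Expansions} (Dover, 1956), Sec.~2.8.

\bibitem{BV}
H. Bercovici and D. Voiculescu,
\emph{Free convolution of measures with unbounded support},
Indiana Univ. Math. J. \textbf{42}, 733 (1993).

\end{thebibliography}

\end{document}
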